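# Truthful On-the-Fly Discretization for Continuous-Outcome Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic market scoring rule (LMSR) can be run on a continuous outcome space by splitting the space as interval orders arrive. Gao and Chen observed that splitting prices equally keeps the loss linear in the number of orders but invites strategic trading, while splitting them by length makes the loss unbounded. We ask what it costs to remove this strategic flaw and keep LMSR's liquidity. We study deterministic market makers with continuous price paths, and call their quotes *truthful* if they form a probability distribution under which no sequence of orders is profitable. If the price impact at price $p$ must be at most $(p(1-p)+\kappa)/b$, the least worst case loss of truthful quotes over $M$ orders is $bM(\log(1/\kappa)+o(1))$ as $\kappa\to0$, uniformly in $M$. If the $m$-th order is promised its own parameter $b_m$, then truthful quotes, responsive prices, free round trips and bounded loss are compatible exactly when $\kappa>0$ and $\sum_m\sup_{j\ge m}b_j<\infty$. No fixed cost functional achieves either guarantee.

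**Keywords:** Prediction markets, continuous-outcome events, interval betting, liquidity.

## 1 Introduction

A prediction market for a continuous quantity, such as the point where a hurricane makes landfall, is most useful when traders can bet on intervals of their own choosing. Its market maker should quote prices that can be read as probabilities. It should also fill each order without moving the price too quickly, and it should limit its own loss.

Gao and Chen [1] proved an impossibility theorem for such markets, and closed by examining a mechanism outside their framework. It runs the finite-outcome LMSR [2] and splits an outcome whenever an order cuts through it. If the price of the outcome is divided equally among the pieces, the loss over $M$ orders is at most $bM\log3$, where $b$ is the liquidity parameter. The quotes then ignore the sizes of the pieces, which traders can exploit. If the price is divided by length, the exploit disappears, but a single order can cause an arbitrarily large loss.

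In this paper, we ask whether on-the-fly discretization can have the prices of the second rule together with the loss guarantee of the first. We call quotes truthful if they form a distribution and a trader who believes that distribution cannot profit from any sequence of orders. In LMSR, a price $p$ moves at rate $p(1-p)/b$ per share. We allow the rate $(p(1-p)+\kappa)/b_m$ during the $m$-th order, for every interval and after every history. For deterministic market makers with continuous price paths, we prove three results.

1. Suppose $b_m=b$ and $\kappa>0$. We construct a mechanism with truthful quotes that divides prices by length and loses at most $bM\log(2+1/\kappa)$. Every mechanism with truthful quotes and this liquidity can be made to lose $bM(\log(1/\kappa)-o(1))$ as $\kappa\to0$.
2. For an arbitrary schedule $(b_m)$, truthful quotes and the liquidity guarantee are compatible with the three axioms of [1], restated for sequences of orders, if and only if $\kappa>0$ and $\sum_m\sup_{j\ge m}b_j<\infty$.
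3. Adapting to the orders is necessary. A fixed cost functional with truthful quotes has either unbounded loss on its first order or unbounded price impact on its second.

**Related Work.** The continuous-outcome LMSR is due to Gao, Chen and Pennock [3]. Bounded loss by itself is known to be attainable. It is achieved by utility-based market makers with a barrier [4,5], by the construction of Chen, Ruberry and Vaughan [6], which allows prices without densities, and by the multi-resolution market of Dudík, Wang, Pennock and Rothschild [7]. The last design, extended to other set systems in [8], is the closest to ours. It assigns liquidity by the precision of an interval's endpoints. All of these use a fixed cost function, so by our third result none of them can bound the price impact of the second order uniformly over intervals of arbitrary precision. Cost functions that change during trading appear in [9,10,11], where the aim is to vary the liquidity of a given set of securities.

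Our lower bounds combine the area argument of Chen and Pennock [4] with the nested-interval adversary of online learning [12]. Our cost functions are optimized certainty equivalents [13], a form used for markets in [14], applied to the maximum in a random utility model (see [15] for the connection to markets). Refining a random perturbation while preserving its maximum is an idea from the top-down Gumbel construction [16], and hazard rates are used to control smoothness in [17]. What we add is a perturbation that can be refined along any sequence of contracts with no growth in the bound on price impact.

## 2 Background

In this section, we review the two splitting rules. Logarithms are natural.

LMSR with parameter $b$ and prior weights $w_c$ on finitely many outcomes $c$ has the cost function $b\log\sum_c w_ce^{q_c/b}$. As a trader buys $u$ shares of an event, its price $\pi(u)$ satisfies $\pi'=\pi(1-\pi)/b$. The loss at outcome $c$ is at most $b\log(1/w_c)$.

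In the mechanism of [1, Section 5], the outcomes are subintervals of the domain. An order may cut one of them into two or three pieces. The pieces inherit its quantity and share its weight.

With equal shares, all weights are at least $3^{-M}$ after $M$ orders, which gives the bound $bM\log3$. However, the opening quotes for the four quarters of the domain are $\frac12,\frac13,\frac13,\frac12$. They sum to $\frac53$, so a trader finds a profitable order whatever he believes. With shares proportional to length, the mechanism is the continuous-outcome LMSR, and one order on an interval of length $\theta$ can earn almost $b\log(1/\theta)$.

## 3 An Axiomatic Framework

In this section, we define a class of market makers that contains both rules, and state five axioms for it.

### 3.1 History-Dependent Market Makers

The outcome space is $\Omega=[0,1)$. A *contract* is a nonempty interval $I=[x,y)\subseteq\Omega$, paying \$1 per share if it contains the outcome. An *order* is a pair $(I,s)$ with $s\in\mathbb R$, where negative $s$ denotes a sale. A *history* $h$ is a finite sequence of orders. Its *quantity function* is $q_h=\sum_{(I,s)\in h}s\mathbf 1_I$.

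A *market maker* assigns a quote $p_h(I)\in[0,1]$ to every history and contract. We require that the *price path*
$$\pi_{h,I}(u)=p_{h,(I,u)}(I)$$
be continuous in $u$, with $\pi_{h,I}(0)=p_h(I)$. After $h$, the order $(I,s)$ costs $\int_0^s\pi_{h,I}(u)\,du$.

The *worst case loss* $L_M$ is the supremum of $q_h(x)$ minus the total cost of $h$, over all outcomes $x$ and histories $h$ of $M$ orders. Orders of size zero are allowed, so $L_M$ is nondecreasing in $M$.

A market maker has a *fixed cost functional* if the total cost of $h$ depends only on $q_h$. A *belief* is a finitely additive probability on finite unions of contracts.

### 3.2 Desirable Properties

The first three axioms are those of [1], restated for histories.

**Axiom 1 (Responsive Price).** *Let $h'$ extend $h$ and let $I\ne\Omega$ be a contract. If $q_{h'}-q_h$ is nonnegative, not identically zero, and zero outside $I$, then $p_{h'}(I)>p_h(I)$.*

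**Axiom 2 (Domain Consistency).** *If $h'$ extends $h$ and $q_{h'}-q_h$ is a constant $k$, then the added orders cost $k$ in total.*

The case $k=0$ says that round trips are free, which is automatic for a fixed cost functional.

**Axiom 3 (Bounded Loss).** $\sup_M L_M<\infty$.

The next axiom rules out the flaw of equal splitting.

**Axiom 4 (Truthful Quotes).** *For every history $h$, there is a belief $\mu_h$ under which no sequence of further orders has positive expected profit.*

Considering small purchases and sales gives $p_h(I)=\mu_h(I)$. Hence the quotes form a distribution, and a trader who agrees with it has no reason to trade.

The last axiom has as parameters a slack $\kappa\ge0$ and a *schedule* of positive numbers $b_1,b_2,\dots$.

**Axiom 5 (Liquidity).** *After any history of $m-1$ orders, every price path $\pi$ is nondecreasing and Lipschitz, and almost everywhere*
$$\pi'\le\frac{\pi(1-\pi)+\kappa}{b_m}.$$

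Both splitting rules satisfy this axiom with $\kappa=0$ and $b_m=b$. The guarantee is the same however short the contract is and however large the earlier orders were.

## 4 Impossibility Results

In this section, we bound the loss from below, and then show that fixed cost functionals cannot have a finite loss under Axioms 4 and 5. For $\kappa>0$, let
$$g_\varepsilon(\kappa)=\int_\varepsilon^1\frac{1-t}{t(1-t)+\kappa}\,dt,\qquad g(\kappa)=g_0(\kappa)=\frac1\sigma\log\frac{\sigma+1}{\sigma-1},\quad \sigma=\sqrt{1+4\kappa}.$$
Then $g(\kappa)=\log(1/\kappa)+o(1)$ as $\kappa\to0$. We set $g(0)=\infty$.

**Lemma 1 (Single Order Lemma).** *Assume Axiom 5 with $\kappa>0$. If the $m$-th order buys $b_m/\kappa$ shares of a contract quoted at most $\varepsilon<1$, it earns at least $b_mg_\varepsilon(\kappa)$ whenever the contract wins.*

*Proof.* Let $H(p)=\int_0^p dt/(t(1-t)+\kappa)$, so $H(1)\le1/\kappa$. By Axiom 5, $H(\pi(u))\le H(\varepsilon)+u/b_m$. Define $y(u)$ by $H(y(u))=H(\varepsilon)+u/b_m$. It reaches $1$ at some $u_1\le b_m/\kappa$, and $\pi\le y$ on $[0,u_1]$. The profit is
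$$\int_0^{b_m/\kappa}(1-\pi)\,du\ge\int_0^{u_1}(1-y)\,du=b_m\int_\varepsilon^1(1-t)H'(t)\,dt=b_mg_\varepsilon(\kappa).\qquad\square$$

**Theorem 2 (Lower Bound).** *Axioms 4 and 5 imply $L_M\ge g(\kappa)\sum_{m\le M}b_m$. Together with Axiom 2, they also imply*
$$L_M\ge g(\kappa)\sum_{m\le M}\ \sup_{j\ge m+2}b_j.$$

*Proof.* Axiom 5 with slack $0$ implies Axiom 5 with every slack, so we may assume $\kappa>0$. Fix $\varepsilon\in(0,1)$ and let $I_0=\Omega$. Before order $m$, divide $I_{m-1}$ into more than $1/\varepsilon$ contracts. Quotes are additive, so one of them, $I_m$, is quoted at most $\varepsilon$. Buy it as in Lemma 1. An outcome in $I_M$ makes every order win, and letting $\varepsilon\to0$ gives the first bound.

For the second bound, let $h$ be the history before order $m$. Fix $j\ge m+2$, and put $I=I_m$ and $s=b_j/\kappa$. Let $h'$ consist of $h$, then $(I,s)$, then $(I,-s)$, then enough zero orders to reach length $j-1$. Let $k$ and $k'$ be the costs of $(I,s)$ after $h$ and after $h'$.

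By Axiom 2, the orders leading from $h$ to $h'$ cost nothing in total. Follow them by a small purchase or sale of $I$. Axiom 4 at $h$ then gives $p_{h'}(I)=\mu_h(I)\le\varepsilon$, so $s-k'\ge b_jg_\varepsilon(\kappa)$ by Lemma 1.

After the history $h,(I,s)$, a trader can sell the $s$ shares for $k$, submit the zero orders, and buy the shares back for $k'$. Axiom 4 therefore gives $k\le k'$. So the order $(I,s)$, placed directly after $h$, earns at least $b_jg_\varepsilon(\kappa)$ when it wins. We use these orders in the nested construction, choosing $j\ge m+2$ freely at each step. $\square$

The second bound says that liquidity promised to later orders must already be available to earlier ones.

**Theorem 3 (Fixed Cost Functionals).** *Suppose a market maker has a fixed cost functional, satisfies Axiom 4, and has $L_1<\infty$. Then the price paths that follow histories of one order have no common Lipschitz constant. In particular, Axiom 5 fails for every slack and schedule.*

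*Proof.* Let $C(q)$ be the total cost of reaching $q$. Purchases have nonnegative cost, so $C$ is monotone. Suppose $1/\beta$ is a common Lipschitz constant, where $\beta>0$, and let
$$V=\sup_{I,\ s\ge0}\big(s-C(s\mathbf 1_I)\big)\le L_1.$$
Choose $(I,s)$ within $\varepsilon$ of the supremum. After this order, some contract $J\subset I$ is quoted at most $\varepsilon$. Then
$$C((s+\beta)\mathbf 1_J)\le C(s\mathbf 1_I+\beta\mathbf 1_J)\le C(s\mathbf 1_I)+\beta\varepsilon+\beta/2.$$
Hence $V\ge V-\varepsilon-\beta\varepsilon+\beta/2$, which is false for small $\varepsilon$. $\square$

A convex, translation invariant cost functional with continuous price paths satisfies Axiom 4, with its derivative as the belief. The proof also works when endpoints must be dyadic. The theorem therefore covers the bounded-loss designs cited in the introduction, unless their prices jump, in which case price impact is already unbounded.

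## 5 The Chain Market Maker

In this section, we construct a mechanism that nearly meets Theorem 2. Fix $\kappa>0$ and a nonincreasing schedule. Let
$$\eta=\frac{\kappa}{1+2\kappa},\qquad\text{so that}\qquad (1-\eta)\frac{\kappa}{1+\kappa}=\eta. \tag{1}$$

### 5.1 Construction

Let $I_1,I_2,\dots$ be the contracts named in the orders. Two outcomes lie in the same *cell* of stage $m$ if they belong to the same members of $I_1,\dots,I_m$. Each cell is a finite union of contracts and has positive length. Let $\mathcal Q_m$ be the space of functions that are constant on each cell of stage $m$.

**The chain.** We define a random sequence of points of $\Omega$, each carrying a *penalty*. The last point is the *head*. At stage $0$ there is one point, uniform on $\Omega$, with penalty $0$.

At stage $m$, let $c$ be the cell of stage $m-1$ that contains the head. If $I_m$ does not split $c$, nothing happens. Otherwise:

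- With probability $\eta$, nothing happens.
- With probability $1-\eta$, we append a new point, uniform on whichever of $c\cap I_m$ and $c\setminus I_m$ does not contain the head. Its penalty is the head's penalty plus an *increment* $\xi_m$, exponentially distributed with rate $\kappa/b_m$.

Each choice uses fresh randomness.

Given $q\in\mathcal Q_m$, the *score* of a point at position $y$ is $q(y)$ minus its penalty. The point with the highest score at stage $m$ is the *winner*. It is almost surely unique, because the increments are continuous and independent of the positions. We write $W_m(q)$ for its score and $X_m(q)$ for its position. Note that $\min q\le W_m(q)\le\max q$.

**The weights.** Let $\Lambda_0=t_0=0$, and for $m\ge1$ let
$$\Lambda_m=\sum_{j=1}^m\log\frac{b_j}{\eta b_m},\qquad t_m=t_{m-1}+b_m(\Lambda_m-\Lambda_{m-1}).$$
Both sequences are increasing. Let $\psi_0(y)=e^{y/b_1}$ and
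$$\psi_m(y)=\begin{cases}\psi_{m-1}(y),&y\le t_{m-1},\\ \exp\big(\Lambda_{m-1}+(y-t_{m-1})/b_m\big),&y\ge t_{m-1}.\end{cases}$$
For $m\ge1$, the function $\log\psi_m$ is continuous, has slope between $1/b_1$ and $1/b_m$, and equals $\Lambda_m$ at $t_m$. Let $\phi_m(y)=\int_0^y\psi_m$.

**Definition 4 (Chain Market Maker).** *For $q\in\mathcal Q_m$, let $\lambda=\lambda_m(q)$ be the unique solution of $\mathbb E\,\psi_m(W_m(q)-\lambda)=1$. Define a cost function and a probability measure by*
$$C_m(q)=\lambda+\mathbb E\,\phi_m(W_m(q)-\lambda),\qquad \mu_m^q(B)=\mathbb E\big[\psi_m(W_m(q)-\lambda);\ X_m(q)\in B\big].$$
*After a history $h$ of $m$ orders, the quote for any contract $I$ is $\mu_m^{q_h}(I)$.*

The mechanism is deterministic, since the chain appears only inside expectations. For a constant schedule, the definition reduces to
$$C_m(q)=b\log\mathbb E\,e^{W_m(q)/b}.$$
Keeping only the first point would give the continuous-outcome LMSR. The later points let a short interval reach a high price after a bounded purchase. Their penalties keep them from affecting prices before that interval is traded.

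### 5.2 Analysis

We drop the subscript $m$ and the argument $q$ when they are clear. We use the following property of the chain.

> **(U)** Condition on the stages at which points were added, their penalties, and the cells of stage $m$ that contain them. Then the points of the stage-$m$ chain are independent and uniform on those cells.

This follows by induction. Conditioning on finer cells preserves uniformity, the step at stage $m$ depends on the head only through its cell of stage $m$, and a new point is uniform on such a cell.

**Lemma 5 (Price Density Lemma).** *For $q,r\in\mathcal Q_m$, the measure $\mu_m^q$ has a strictly positive density that is constant on each cell, and*
$$C_m(q+r)-C_m(q)\ge\int r\,d\mu_m^q. \tag{2}$$

*Proof.* The data conditioned on in (U) determine the winner and its score, so the density exists and is constant on cells. It is positive because, wherever the first point lies, it remains the only point with probability at least $\eta^m$.

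Let $\lambda'=\lambda_m(q+r)$. We have $W(q+r)\ge W+r(X)$, and $\phi$ is increasing and convex. Hence
$$C_m(q+r)\ge\lambda'+\mathbb E\big[\phi(W-\lambda)+\psi(W-\lambda)\,(r(X)+\lambda-\lambda')\big].$$
Since $\mathbb E\psi(W-\lambda)=1$, the right side is $C_m(q)+\int r\,d\mu_m^q$. $\square$

Thus $C_m$ is convex with subgradient $\mu_m^q$. Applying (2) in both directions gives $C_m(q+k)=C_m(q)+k$ for constants $k$.

The next lemma uses the fact that the chain reaches every cell with a weight bounded below independently of the cell's length.

**Lemma 6 (Reach Lemma).** *For $q\in\mathcal Q_m$, we have $\max q-\lambda_m(q)\le t_m$.*

*Proof.* The case $m=0$ is immediate. Fix $m\ge1$. For $j\le m$ and a cell $c$ of stage $j$, let
$$w_j(c)=\mathbb E\big[e^{-S_j/b_m};\ \text{the head at stage }j\text{ lies in }c\big],$$
where $S_j$ is the penalty of that head. Since $b_m\le b_j$,
$$\mathbb E\,e^{-\xi_j/b_m}=\frac{\kappa b_m}{\kappa b_m+b_j}\ge\frac{b_m}{b_j}\cdot\frac{\kappa}{1+\kappa}.$$

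Suppose $I_j$ splits a cell $c$, and let $c'$ be a part of relative length $\theta$. The head ends in $c'$ either by being there and staying, or by being in the other part and receiving a successor. By (U) and (1),
$$w_j(c')=w_{j-1}(c)\Big[\theta\eta+(1-\theta)(1-\eta)\,\mathbb E\,e^{-\xi_j/b_m}\Big]\ge w_{j-1}(c)\,\frac{\eta b_m}{b_j}.$$
A cell that is not split keeps its weight. Hence $w_m(c)\ge e^{-\Lambda_m}=1/\psi_m(t_m)$ for every cell of stage $m$.

Take a cell $c$ on which $q$ is maximal, and let $y=\max q-\lambda$. The slope of $\log\psi_m$ is at most $1/b_m$, so
$$1=\mathbb E\,\psi_m(W-\lambda)\ge\mathbb E[\psi_m(y-S_m);\ \text{head in }c]\ge\psi_m(y)\,w_m(c)\ge\frac{\psi_m(y)}{\psi_m(t_m)}.$$
Therefore $y\le t_m$. $\square$

**Lemma 7 (Splitting Lemma).** *If $q\in\mathcal Q_{m-1}$, then $C_m(q)=C_{m-1}(q)$ and $\mu_m^q=\mu_{m-1}^q$.*

*Proof.* A point added at stage $m$ lies in the same cell of stage $m-1$ as its predecessor and has a larger penalty. It cannot win, so $W_m(q)=W_{m-1}(q)$ and $X_m(q)=X_{m-1}(q)$. By Lemma 6, $W_{m-1}(q)-\lambda_{m-1}(q)\le t_{m-1}$. In this range, $\psi_m=\psi_{m-1}$ and $\phi_m=\phi_{m-1}$. So $\lambda_m(q)=\lambda_{m-1}(q)$, and both claims follow. $\square$

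Splitting thus changes no price, and no cost of a position that was already expressible.

We now turn to liquidity. Price impact beyond that of LMSR arises when a small purchase changes the winner. There may be $m$ competing points, but a single increment controls all those that come after the winner.

**Lemma 8 (Near-Tie Lemma).** *Let $m\ge1$, $q\in\mathcal Q_m$ and $\delta>0$. Let $N$ be the event that some point later in the chain than the winner has score at least $W-\delta$. For every nonnegative measurable function $F$ of $(W,X)$,*
$$\mathbb E[F;N]\le\frac{\kappa\delta}{b_m}\,\mathbb E F.$$

*Proof.* Condition on the stages and positions of all points. Fix a point $P$ other than the head, and let $\xi$ be the increment between $P$ and its successor. Condition also on all other increments.

The scores of $P$ and of earlier points are now fixed, and each later score is a constant minus $\xi$. If an earlier point beats $P$, then $P$ never wins. Otherwise there is $v\in\mathbb R$ such that $P$ wins exactly when $\xi>v$, and $F$ is constant on this event. For $N$ to hold as well, we need $\xi\le v+\delta$.

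The variable $\xi$ is exponential with rate at most $\kappa/b_m$. So for every real $v$,
$$\Pr(v<\xi\le v+\delta)\le\frac{\kappa\delta}{b_m}\Pr(\xi>v).$$
Averaging over the conditioning and summing over $P$ proves the claim. $\square$

**Lemma 9 (Price Impact Lemma).** *Let $m\ge1$, let $q\in\mathcal Q_m$, and let $I$ be a union of cells of stage $m$. Then $\pi(u)=\mu_m^{q+u\mathbf 1_I}(I)$ is nondecreasing and Lipschitz, and $\pi'\le(\pi(1-\pi)+\kappa)/b_m$ almost everywhere.*

*Proof.* Monotonicity follows from (2). Write $b=b_m$, and fix $u$ and $0<\delta\le1$. Unprimed quantities refer to $q+u\mathbf 1_I$, and primed quantities to $q+(u+\delta)\mathbf 1_I$. Put
$$p=\pi(u),\quad p'=\pi(u+\delta),\quad D=\psi(W-\lambda),\quad D'=\psi(W'-\lambda').$$
Since $W\le W'\le W+\delta$, the difference $d=\lambda'-\lambda$ lies in $[0,\delta]$, and
$$e^{-d/b}D\le D'\le e^{(\delta-d)/b}D. \tag{3}$$

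A winner in $I$ remains the winner. Let $T=\{X\notin I,\ X'\in I\}$, let $\tau=\mathbb E[D;T]$, and let $z=p+\tau=\mathbb E[D;X'\in I]$. By (3),
$$p'\le e^{(\delta-d)/b}z,\qquad 1-p'\ge e^{-d/b}(1-z).$$
Hence $p'(1-z)\le e^{\delta/b}z(1-p')$, which gives
$$p'\le\frac{ze^{\delta/b}}{1-z+ze^{\delta/b}}\le z+z(1-z)(e^{\delta/b}-1). \tag{4}$$

It remains to bound $\tau$. On $T$, the scores of the old and new winners differ by at most $\delta$, both before and after the purchase. If the new winner is later in the chain, the event $N$ of Lemma 8 holds. If it is earlier, the corresponding event $N'$ holds. By (3) and Lemma 8,
$$\tau\le\mathbb E[D;\,N,\,X\notin I]+e^{\delta/b}\,\mathbb E[D';\,N',\,X'\in I]\le\frac{\kappa\delta}{b}\big(1-p+e^{\delta/b}p'\big). \tag{5}$$

In what follows, implied constants depend only on $\kappa$ and $b$. From (5) we get $\tau=O(\delta)$, and then (4) gives $p'-p=O(\delta)$. Substituting this into (5) gives $\tau\le\kappa\delta/b+O(\delta^2)$. Now (4) yields
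$$p'-p\le\frac{p(1-p)+\kappa}{b}\,\delta+O(\delta^2),$$
uniformly in $u$. Summing over a fine subdivision shows that $\pi$ is Lipschitz, and letting $\delta\to0$ bounds its derivative. $\square$

**Theorem 10 (Possibility Result).** *For every $\kappa>0$ and nonincreasing schedule, the chain market maker satisfies Axioms 1, 2, 4 and 5. Its quotes always have a strictly positive density that is constant on each cell. For every $M\ge1$,*
$$L_M\le\log\Big(2+\frac1\kappa\Big)\sum_{m\le M}b_m+2\sum_{m\le M}(b_m-b_M).$$

*Proof.* Let $q_m$ be the quantity function after $m$ orders. The price path of order $m$ is $u\mapsto\mu_m^{q_{m-1}+u\mathbf 1_{I_m}}(I_m)$. It starts at the previous quote by Lemma 7. It is continuous and satisfies Axiom 5 by Lemma 9. Lemma 5 gives the density.

*Axioms 2 and 4.* By (2), order $m$ costs $C_m(q_m)-C_m(q_{m-1})$. By Lemma 7, orders $m+1,\dots,n$ together cost $C_n(q_n)-C_n(q_m)$, and the quotes after order $m$ are given by $\mu_n^{q_m}$. Axiom 4 is now (2), and Axiom 2 is the translation invariance of $C_n$.

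*Axiom 1.* Let $r=q_n-q_m$ be nonnegative, nonzero, and zero outside $I\ne\Omega$. Work at stage $n$, with unprimed quantities for $q_m$ and primed quantities for $q_n$. We have $W'\ge W$. The inequality is strict when the chain is a single point at which $r>0$, an event of positive probability. So $\lambda'>\lambda$.

The event $\{X'\notin I\}$ also has positive probability, since the chain may be a single point outside $I$. On this event, $X=X'$ and $W=W'$. Hence
$$1-\mu_n^{q_n}(I)=\mathbb E[\psi(W-\lambda');X'\notin I]<\mathbb E[\psi(W-\lambda);X'\notin I]\le1-\mu_n^{q_m}(I).$$

*Loss.* The revenue from $M$ orders is $C_M(q_M)$, since $C_0(0)=0$. For $y\ge0$ we have $\phi_M(y)\ge b_M(\psi_M(y)-1)$, because $\psi_M'\le\psi_M/b_M$. For $y<0$ we have $\phi_M(y)=b_1(\psi_M(y)-1)$. In both cases,
$$\phi_M(y)\ge b_M(\psi_M(y)-1)-(b_1-b_M).$$
Thus $C_M(q_M)\ge\lambda_M(q_M)-(b_1-b_M)$, and Lemma 6 gives $L_M\le t_M+b_1-b_M$.

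Finally, $t_1=b_1\log(1/\eta)$, and for $m\ge2$,
$$t_m-t_{m-1}=b_m\log\frac1\eta+(m-1)\,b_m\log\frac{b_{m-1}}{b_m}\le b_m\log\frac1\eta+(m-1)(b_{m-1}-b_m).$$
The last terms sum to $\sum_{m\le M}(b_m-b_M)$, which is also at least $b_1-b_M$. Since $1/\eta=2+1/\kappa$, the bound follows. $\square$

Combining the upper and lower bounds settles when all five axioms can hold.

**Corollary 11 (Characterization).** *Let $\kappa\ge0$ and let $(b_m)$ be any schedule. A market maker satisfying Axioms 1–5 exists if and only if $\kappa>0$ and $\sum_m\sup_{j\ge m}b_j<\infty$.*

*Proof.* Necessity follows from Theorem 2. For sufficiency, apply Theorem 10 to the nonincreasing schedule $\bar b_m=\sup_{j\ge m}b_j$. Axiom 5 for $(\bar b_m)$ implies Axiom 5 for $(b_m)$. $\square$

For example, a finite subsidy supports $b_m=1/(m\log^2(m+1))$, but not $b_m=1/(m\log(m+1))$.

**Corollary 12 (Constant Liquidity).**

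*(a) For $b_m=b$ and $\kappa>0$, the infimum of $L_M$ under Axioms 4 and 5 lies between $g(\kappa)\,bM$ and $\log(2+1/\kappa)\,bM$. The two coefficients differ by $o(1)$ as $\kappa\to0$.*

*(b) Among market makers that satisfy Axiom 4 and have nondecreasing, $(1/\rho)$-Lipschitz price paths, the infimum of $L_M$ lies between $\rho M/2$ and $0.87\rho M$.*

*Proof.* Part (a) follows from Theorems 2 and 10. In (b), Axiom 5 holds with $b=\kappa\rho$ for every $\kappa>0$, and $\kappa g(\kappa)\to1/2$ as $\kappa\to\infty$. For the upper bound, take $\kappa=1/8$ and $b=3\rho/8$. The slope is then at most $(1/4+\kappa)/b=1/\rho$, and $\frac38\log10<0.87$. $\square$

## 6 Discussion and Conclusion

The chain market maker escapes the theorem of [1] by giving up *Interval Cost Continuity*, which requires the cost of a fixed number of shares to vanish as the interval shrinks. For example, take $b_1=1$. A first order for $s\ge0$ shares of an interval of length $\theta$ costs
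$$\log\Big(\theta e^s+(1-\theta)\,\eta\,\big(1+e^s+e^{-\kappa s}/\kappa\big)\Big).$$
The opening price is $\theta$, but for $s>0$ the cost has a positive limit as $\theta\to0$. Theorem 3 shows that dropping this condition would not be enough by itself. The cost function must also adapt to the orders.

Axiom 4 concerns a trader who agrees with the market, but the mechanism also gives the usual incentive to one who disagrees. Fix the sequence of contracts that he will trade. His expected profit is a linear function of the order sizes minus $C_n$, so it is concave, and by Lemma 9 it is differentiable. The sizes are therefore optimal exactly when the final quote for each of these contracts equals his probability for it. He may still earn more by using more orders. By Theorem 2, growth of the loss with the number of orders cannot be avoided under a constant schedule.

The construction uses nothing about intervals except that every cell has positive prior probability. It applies equally to other priors, and to contracts such as half-open rectangles on a map.

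In conclusion, the strategic flaw of on-the-fly discretization can be removed while keeping the loss linear in the number of orders. Staying within slack $\kappa$ of LMSR's price impact costs $b(\log(1/\kappa)+o(1))$ per order, and a summable nonincreasing schedule makes the total loss bounded. We have not determined the exact loss per order for fixed $\kappa$, nor whether these guarantees can be combined with the logarithmic running time of [7].

## References

1. Gao, X.A., Chen, Y.: An axiomatic characterization of continuous-outcome market makers. In: WINE 2010. LNCS, vol. 6484, pp. 505–514 (2010)
2. Hanson, R.: Combinatorial information market design. Information Systems Frontiers 5(1), 107–119 (2003)
3. Gao, X., Chen, Y., Pennock, D.M.: Betting on the real line. In: WINE 2009. LNCS, vol. 5929, pp. 553–560 (2009)
4. Chen, Y., Pennock, D.M.: A utility framework for bounded-loss market makers. In: UAI 2007, pp. 49–56 (2007)
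5. Othman, A., Sandholm, T.: Automated market makers that enable new settings: Extending constant-utility cost functions. In: AMMA 2011
6. Chen, Y., Ruberry, M., Vaughan, J.W.: Cost function market makers for measurable spaces. In: EC 2013
7. Dudík, M., Wang, X., Pennock, D.M., Rothschild, D.M.: Log-time prediction markets for interval securities. In: AAMAS 2021. arXiv:2102.07308
8. Hossain, P.S., Wang, X., Yu, F.-Y.: Designing automated market makers for combinatorial securities: A geometric viewpoint. arXiv:2411.08972 (2024)
9. Dudík, M., Frongillo, R., Vaughan, J.W.: Market making with decreasing utility for information. In: UAI 2014. arXiv:1407.8161
10. Abernethy, J., Frongillo, R., Li, X., Vaughan, J.W.: A general volume-parameterized market making framework. In: EC 2014, pp. 413–430 (2014)
11. Nueve, E., Nguyen, B., Frongillo, R., Waggoner, B.: Adaptive liquidity in prediction markets via online learning. arXiv:2605.09599 (2026)
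12. Littlestone, N.: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning 2(4), 285–318 (1988)
13. Ben-Tal, A., Teboulle, M.: An old-new concept of convex risk measures: The optimized certainty equivalent. Mathematical Finance 17(3), 449–476 (2007)
14. Agrawal, S., Delage, E., Peters, M., Wang, Z., Ye, Y.: A unified framework for dynamic pari-mutuel information market design. In: EC 2009, pp. 255–264 (2009)
15. Melo, E.: Learning in random utility models via online decision problems. arXiv:2112.10993 (2021)
16. Maddison, C.J., Tarlow, D., Minka, T.: A* sampling. In: NIPS 2014
17. Abernethy, J., Lee, C., Tewari, A.: Fighting bandits with a new kind of smoothness. In: NIPS 2015
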